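# Near-optimal wind allocation for inertial thermal loads under the contract violation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of dividing an intermittent wind supply among $N$ identical thermal loads so that as few as possible leave their comfort range. The loads heat at a constant rate and are never overcooled, the wind is a two-state Markov process, and the cost is the long-run average number of loads in violation. Sharma, Xie and Kumar state that the violation probability is minimized by giving all the wind to the coolest violating load. We show that for every $N\ge2$ this rule can cost arbitrarily close to $N$ times the optimum. If the mean wind exceeds the total heating and spare wind is shared equally, the factor $N$ is sharp, and the rule is optimal only for a comfort range of zero width.

We then determine how small the cost can be made. We propose a policy in which each load gives up its share of the wind at its own threshold temperature, with the thresholds computed by a convex program. A lower bound for all causal policies shows that this policy is optimal up to an absolute constant factor, whenever the mean wind exceeds the total heating and the wind is off at least a fraction $1/N$ of the time. For a large population with a wide comfort range, nearly balanced supply and a fixed fraction of calm time, the factor is at most $4+o(1)$. The fraction of violating loads then tends to zero, while under the coolest-first rule it tends to a positive constant.

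## I. Introduction

Thermal inertia allows air conditioners to consume wind power when it is available and to coast when it is not [2]. If wind is the only source, a long calm will eventually push some loads out of their comfort range. An aggregator must then decide which loads to cool first.

Sharma, Xie and Kumar [1] study how this decision depends on the optimization criterion. Their first criterion is the contract violation probability (CVP), the sum over the loads of the probability of being outside the range. Theorem 1 of [1], whose proof is referred to an earlier paper, states that the optimal response gives all the wind to the coolest load outside the range. The reasoning is that this load can be brought back soonest, as in the shortest remaining processing time rule [5].

A load differs from a job, however, in that it does not stay finished. Consider a collection of air conditioners recovering from a long calm. The rule returns them one at a time to the upper limit of the range, and leaves them there as long as any load is still too hot. If the wind drops during this recovery, all of them are in violation again at once. When the supply is tight the recovery is long, and the storage in the comfort range is almost never used. We show that the rule can lose a factor $N$ in this way.

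This raises the question of what the best cost is. We answer it up to an absolute constant, when the mean wind exceeds the heating and calms occupy at least a fraction $1/N$ of the time. The upper bound comes from staggered thresholds. As the population warms, more loads are shed, so that the others retain a reserve. The lower bound accounts for the heat that must be stored outside the range, and for the slow recovery after a calm that finds the population near its upper limit.

Later work on the aggregator architecture [3], [4] treats comfort as a constraint, and we know of no earlier lower bound or approximation guarantee for the CVP criterion. The dynamics are those of a failure-prone machine producing to stock [6], [7]. Priority and balancing rules for several products are studied in [8], [9], with costs that grow with the size of the backlog. Here only the number of backlogged products is charged, which is not a convex cost. The closest idea to our policy is multilevel stock rationing [10], which also uses nested thresholds and an analysis that removes one class at a time. There a common stock serves classes with different costs, whereas here the loads are identical and each holds its own reserve. The single-buffer formulas that we use are classical [7], [11].

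Section II gives the model and the main results. Section III analyzes the staggered threshold policy, and Section IV proves the lower bound. Section V evaluates the coolest-first rule. Section VI treats insufficient wind and temperature-dependent heating.

## II. Load dynamics, wind model and main results

### A. Contract violation probability model

The wind alternates between calm and windy periods according to a stationary two-state Markov process. We choose the unit of time so that a windy period ends at rate $p\in(0,1)$ and a calm ends at rate $q=1-p$. Thus $p$ is the fraction of calm time. The total wind power $W(t)$ is $0$ in a calm and $W$ otherwise.

We take the heating rate of one load as the unit of power, and write the comfort range as $[0,\theta]$. The temperatures start at $0$ and satisfy
$$
\dot x_i=1-P_i,\qquad P_i\ge0,\qquad \sum_{i=1}^N P_i\le W(t),\qquad x_i\ge0. \tag{1}
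$$
The last condition excludes overcooling, as in the admissible set of [1, Sec. II-E]. A policy may be centralized, randomized and history dependent, but it is causal, meaning that it does not see the future wind.

Let $v(t)$ be the number of loads with $x_i(t)>\theta$. We interpret the probabilities in the CVP criterion as long-run averages, so the cost is
$$
J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T v(t)\,dt .
$$
Its infimum over all policies is $J^*$. We write $\bar{\mathbb P}(A)$ for the limit of the time-averaged probability of $A$. For a general policy, the limit is taken along a sequence of horizons on which the finitely many averages in question converge. We put $\bar{\mathbb P}(A\mid\text{calm})=\bar{\mathbb P}(A,\text{calm})/p$.

Under the *coolest-first rule*, loads that have been returned to $\theta$ are held there, since otherwise they would immediately become the coolest violators. The remaining wind goes to the coolest violator, with ties broken by index. When there is no violator, we let the loads share the wind equally. The cost of this rule is denoted by $J_{\rm cf}$.

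Our counterexample does not depend on these conventions. Call a policy *reactive* if it gives no power to loads strictly below $\theta$ while $v>0$. Every implementation of [1, Theorem 1] is reactive.

### B. Aggregate temperature process

The mean wind power is $K=qW$. For integers $1\le k<K$ define
$$
\beta_k=\frac{pW}{W-k},\qquad \eta_k=1-\beta_k=\frac{K-k}{W-k},\qquad \tau_k=\frac{\beta_k}{\eta_k}=\frac{pW}{K-k}.
$$
Both $\beta_k$ and $\tau_k$ increase with $k$. Also $p<\beta_k<1$ and $1/\eta_k=1+\tau_k$. Until Section VI we assume $N<K$, and write
$$
\beta=\beta_N,\qquad \eta=\eta_N,\qquad B=\sum_{k=1}^N\beta_k .
$$

If $k$ loads share all the wind equally, their common temperature is
$$
R_k(t)=\sup_{0\le s\le t}\int_s^t\Big(1-\frac{W(r)}{k}\Big)dr .
$$
Let $Q_z$ move like $R_N$, except that it is also prevented from rising above $z$.

**Lemma 1** (classical; see [7], [11]). *For $k<K$, the process $R_k$ returns to zero in finite mean time, and for $z\ge0$,*
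$$
\bar{\mathbb P}(R_k>z\mid\text{calm})=e^{-\eta_kz},\qquad \bar{\mathbb P}(R_k>z)=\beta_ke^{-\eta_kz}.
$$
*Moreover, $N\,\bar{\mathbb P}(Q_z=z,\text{calm})=\ell(z)$, where*
$$
\ell(z)=\frac{pN}{1+q(e^{\eta z}-1)/\eta}.
$$
*These probabilities are also almost sure long-run fractions of time.*

To recall the calculation, let $f_0$ and $f_1$ be the stationary densities in the calm and windy states. Flow balance gives $f_0=(W/k-1)f_1$, so $f_0'=-qf_0+pf_1=-\eta_kf_0$. A ceiling at $z$ carries the calm atom $f_0(z)/q$, and the total calm mass is $p$.

### C. Nature of the optimal demand response

**Theorem 1.** *Let $N\ge2$.*

*(a) If $N<K$, every reactive policy costs at least $Be^{-2\eta\theta}$, and $J_{\rm cf}=Be^{-\eta\theta}\le NJ^*$.*

*(b) If $N<K$, then $J_{\rm cf}=J^*$ if and only if $\theta=0$.*

*(c) For every $\varepsilon>0$ there are $p,W,\theta$ with $N<K$ for which every reactive policy costs at least $(N-\varepsilon)J^*$.*

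For thresholds $0=a_{N+1}\le a_N\le\dots\le a_1\le\theta$, Section III constructs a policy whose cost is at most
$$
F(a)=\sum_{k=1}^N\beta_k\exp\Big(-\sum_{j=k}^N\eta_j(a_j-a_{j+1})\Big). \tag{2}
$$
This is a convex function of $a$, and we denote its minimum by $F^*$.

Put $\Lambda=B/(pN)$ and $d=\ln\Lambda$, so that $0<d<\ln(1/p)$. Define
$$
\Psi=\begin{cases}Be^{-\theta},&\theta<d,\\[2pt] \max\{\ell(\theta-d),\ \beta e^{-\eta(\theta-d)}\},&\theta\ge d.\end{cases}
$$

**Theorem 2.** *If $N<K$ and $pN\ge1$, then for every $\theta\ge0$,*
$$
\frac{\Psi}{6}\ \le\ J^*\ \le\ F^*\ \le\ 91\,\Psi .
$$

We have not optimized these constants. They improve considerably in the regime where the coolest-first rule does badly.

**Corollary 1.** *Fix $p\in(0,1)$ and let $N<K$.*

*(a) Up to factors depending only on $p$, the ratio $J_{\rm cf}/J^*$ equals $\min\{N,\,1+\theta,\,1/\eta\}$.*

*(b) If $\theta\to\infty$, $N/\theta\to\infty$ and $\eta\theta\to0$, then*
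$$
(1-o(1))\frac{p}{q\theta}\le\frac{J^*}{N}\le\frac{F^*}{N}\le(4+o(1))\frac{p}{q\theta},
\qquad\text{while}\qquad \frac{J_{\rm cf}}{N}\to\frac pq\ln\frac1p .
$$

For example, if the wind blows half of the time, the coolest-first rule leaves about 69% of the loads in violation in this limit. Staggered thresholds leave a fraction of at most about $4/\theta$.

## III. Wind allocation using staggered thresholds

Load $k$ is *shed* when its temperature rises above $a_k$. Suppose the loads that are not shed are $1,\dots,m$. They share the wind equally until they have cooled to $a_{m+1}$. They are then held there, and the remaining wind goes to load $m+1$ until it rejoins them.

For the analysis we describe this recursively. The policy $\Pi_k(b)$ controls loads $1,\dots,k$, which start at a common temperature $b\le a_k$. The empty policy $\Pi_0$ uses no wind.

1. While the common temperature is at most $a_k$, the $k$ loads share the wind equally. At temperature $b$ they take only enough to stay there.
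2. When a calm carries them above $a_k$, load $k$ is shed. Loads $1,\dots,k-1$ start $\Pi_{k-1}(a_k)$, and load $k$ receives all the wind that they leave. When $x_k$ returns to $a_k$, step 1 resumes.

By induction, $\Pi_k(b)$ keeps its loads at or above $b$, and leaves wind unused only when all of them are at $b$. Hence a shed load $k$ is cooled only while loads $1,\dots,k-1$ rest at $a_k$, and step 1 resumes with equal temperatures. At most $N$ loads are shed or rejoin in each calm or windy period, so the construction is well defined.

The staggered threshold policy is $\Pi_N(0)$. Relabeling the loads at random each time they all return to $0$ gives every user the same violation probability.

### A. Evaluating the distribution under staggered thresholds

**Lemma 2.** *Under $\Pi_N(0)$,*
$$
\bar{\mathbb P}(x_k>a_k)=\beta_ky_k,\qquad y_k=\exp\Big(-\sum_{j=k}^N\eta_j(a_j-a_{j+1})\Big).
$$
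*Consequently $J\le F(a)$, with equality if every $a_k=\theta$.*

*Proof.* We first show by induction on $N$ that load $k$ is shed during a fraction $y_k$ of the calm time, almost surely. The mean temperature is $R_N$, and load $N$ is shed exactly when $R_N>a_N$. Lemma 1 gives the claim for $k=N$.

Loads with $k<N$ are shed only during the shedding intervals of load $N$. Each such interval begins in a calm and ends in a windy period, with all loads at $a_N$ at both ends. Join these intervals together, inserting between consecutive ones an independent windy period with exponential length of rate $p$. By the strong Markov property, the result is a copy of the wind process, on which the first $N-1$ loads run $\Pi_{N-1}(a_N)$.

No calm time has been inserted. By the induction hypothesis, with temperatures shifted by $a_N$, load $k$ is shed during a fraction $y_k/y_N$ of the calm time in these intervals. This proves the claim.

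During a shedding interval of load $k$, loads $1,\dots,k$ use all the wind, and their total temperature has no net change. If the interval has length $L$ and contains calm time $c$, then $kL=W(L-c)$. That is, $L=\beta_kc/p$. The system regenerates with finite mean cycle length when $R_N$ returns to zero, so load $k$ is shed for a fraction $\beta_ky_k$ of all time. Finally, $x_k>\theta$ implies $x_k>a_k$. ∎

### B. Optimization of the thresholds

Any sequence $0<y_1\le\dots\le y_N\le y_{N+1}=1$ is obtained by taking $a_k-a_{k+1}=(1+\tau_k)\ln(y_{k+1}/y_k)$. With $\tau_0:=0$, summation by parts gives
$$
a_1=\ln\frac1{y_1}+\sum_{k=1}^N(\tau_k-\tau_{k-1})\ln\frac1{y_k}. \tag{3}
$$
We call (3) the *width* of $y$. The task is to make $\sum_k\beta_ky_k$ small with width at most $\theta$.

Let $G(x)=x(1+x)+1/\Lambda$. For $0\le r\le\tau_N$, consider
$$
y_k=\min\{1,\ G(\tau_k)/G(r)\}. \tag{4}
$$
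Since $G$ is increasing and $xG'(x)\le2G(x)$, the width of (4) is at most
$$
\ln\frac{G(r)}{G(0)}+\int_0^r\ln\frac{G(r)}{G(x)}dx
=d+\ln G(r)+\int_0^r\frac{xG'(x)}{G(x)}dx\le d+\ln G(r)+2r. \tag{5}
$$
We will also use the identities
$$
\beta_kG(\tau_k)=\tau_k^2+\beta_k/\Lambda,\qquad \sum_k\beta_k/\Lambda=pN. \tag{6}
$$

*Proof of the upper bound in Theorem 2.* Suppose first that $z=\theta-d\ge0$. Define $s\ge0$ by $2s+\ln G(s)=z$.

**Case 1: $s\le\tau_N$.** Take $r=s$, which is feasible by (5), and put $g=\sqrt{G(s)}$. The function
$$
f(x)=\min\Big\{1,\ \frac{(pW)^2}{g^2(K-x)^2}\Big\}
$$
is nondecreasing on $[0,K)$. Therefore
$$
\sum_{k<N}f(k)\le\int_0^Nf\le\frac NK\int_0^Kf\le\min\Big\{N,\frac{2pN}{qg}\Big\}.
$$
Bounding the term $k=N$ by $\beta$, and using (6) for the others, gives
$$
F^*\le\beta+\min\Big\{N,\frac{2pN}{qg}\Big\}+\frac{pN}{g^2}. \tag{7}
$$

We compare each term with $\Psi$. Since $G(s)\le(1+s)^2$,
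$$
\frac z{1+s}\le2+2\,\frac{\ln(1+s)-1}{1+s}\le2+2e^{-2}<\ln10 .
$$
Also $\eta\le1/(1+s)$, and $(e^{\eta z}-1)/\eta$ is nondecreasing in $\eta$. Hence $e^{\eta z}\le10$ and $(e^{\eta z}-1)/\eta\le9(1+s)$, so that
$$
\ell(z)\ge\frac{pN}{p+10q(1+s)}\ge\frac{pN}{10(1+s)} .
$$

Next, $g\ge(1+s)/2$. For $s\ge1/3$ this follows from $g^2\ge s(1+s)$. For $s\le1/3$ it follows from $g=e^{z/2-s}\ge1-s$.

The first term of (7) is thus at most $10\beta e^{-\eta z}$, and the third is at most $40\ell(z)$. The second is at most
$$
\min\Big\{\frac{pN}{p},\ \frac{40pN}{10q(1+s)}\Big\}\le\frac{41pN}{p+10q(1+s)}\le41\ell(z).
$$
Together these give $F^*\le91\Psi$.

**Case 2: $s>\tau_N$.** Write $\tau=\tau_N$ and take $r=\tau$. Multiply every $y_k$ in (4) by
$$
\exp\big(-\eta\,[\,z-2\tau-\ln G(\tau)\,]\big)\le1 .
$$
By (3), this adds $z-2\tau-\ln G(\tau)$ to the width, which therefore remains at most $\theta$. Since $\eta\tau=\beta$, (6) gives
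$$
F^*\le e^{-\eta z}e^{2\beta}G(\tau)^{-\beta}\Big(\sum_k\tau_k^2+pN\Big).
$$
Here
$$
\sum_k\tau_k^2\le\tau^2+\int_0^N\frac{(pW)^2}{(K-x)^2}dx=\tau^2+\frac{\tau pN}{q}.
$$
Moreover, $G(\tau)\ge\beta/\eta^2$ and $x^{-x}\le e^{1/e}$, so
$$
G(\tau)^{-\beta}\le\beta^{-\beta}\eta^{-2\eta}\eta^2\le e^{3/e}\eta^2 .
$$
It follows that
$$
F^*\le e^{2+3/e}e^{-\eta z}\Big(\beta^2+\frac{\beta\eta\,pN}q+\eta^2pN\Big)
\le23\,e^{-\eta z}\Big(\beta+\frac{\eta\,pN}q\Big).
$$
Because $\eta<q$, we have $\ell(z)\ge(\eta\,pN/q)e^{-\eta z}$. Hence $F^*\le46\Psi$.

Finally, suppose $\theta<d$. The construction for $z=0$ gives a sequence $y$ of width at most $d$ with $\sum_k\beta_ky_k\le91\max\{pN,\beta\}=91pN$. Replace $y_k$ by $\min\{1,e^{d-\theta}y_k\}$. Either all entries become $1$ and the width is zero, or the first term of (3) falls by $d-\theta$ and no other term rises. Thus $F^*\le91pNe^{d-\theta}=91Be^{-\theta}$. ∎

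## IV. Lower bounds for arbitrary policies

### A. Total temperature of the coolest loads

Fix any policy, and let $S_k(t)$ be the sum of the $k$ lowest temperatures. Following the $k$ loads that are coolest at time $t$ back to time $s$ gives
$$
S_k(t)\ge S_k(s)+k(t-s)-\int_s^tW(r)\,dr . \tag{8}
$$
In particular $S_k\ge kR_k$. If $S_k>k\theta$, the $k$-th coolest load is in violation. Therefore
$$
J\ge\sum_{k=1}^N\bar{\mathbb P}(S_k>k\theta)\ge\sum_{k=1}^N\beta_ke^{-\eta_k\theta}. \tag{9}
$$

The next lemma accounts for the recovery time after a calm.

**Lemma 3.** *For $k\le N$ with $k<K$,*
$$
\bar{\mathbb P}(S_k>k\theta)\ge\beta_k\,\bar{\mathbb P}(S_k>k\theta\mid\text{calm}).
$$

*Proof.* Consider a completed excursion of $S_k$ above $k\theta$, with length $L$ and calm time $c$. By (8), $0\ge kL-W(L-c)$, so $L\ge\beta_kc/p$.

At most one excursion is unfinished at time $T$. By the strong law of large numbers, $c\le pL+o(T)$ almost surely, uniformly over all subintervals of $[0,T]$. Since $\beta_k<1$, the unfinished excursion satisfies $L\ge\beta_kc/p-o(T)$. Sum over the excursions, divide by $T$, and take expectations using bounded convergence. ∎

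### B. Heat stored inside the comfort range

Define
$$
Z(t)=\frac1N\sum_i\min\{x_i(t),\theta\},\qquad \pi(z)=\bar{\mathbb P}(Z>z\mid\text{calm}).
$$
The difference $\theta-Z$ is the average reserve of the population. A policy can keep this reserve large only by accepting violations.

**Lemma 4.** *For $0\le z\le\theta$,*
$$
\ell(z)\le J+pN\pi(z),\qquad \beta e^{-\eta z}\le J+\pi(z).
$$
*In particular, since $\pi(\theta)=0$, every policy has $J\ge\max\{\ell(\theta),\beta e^{-\eta\theta}\}$.*

*Proof.* We use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. By (1), $\dot Z\ge1-W(t)/N-v/N$. Since $W>N$, the process $\zeta=\min\{Z,z\}$ satisfies
$$
\dot\zeta\ge1-\frac{W(t)}N-\lambda,\qquad \lambda=\frac vN+\mathbf 1\{Z>z,\text{calm}\}. \tag{10}
$$

We claim that, almost everywhere,
$$
\frac{d}{dt}(Q_z-\zeta)^+\le\lambda-\mathbf 1\{Q_z=z,\text{calm}\}.
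$$
On $\{Q_z>\zeta\}$ we have $Q_z>0$, so $\dot Q_z=1-W(t)/N-\mathbf 1\{Q_z=z,\text{calm}\}$, and the claim follows from (10). On $\{Q_z\le\zeta\}$ the left side is zero. If in addition $Q_z=z$ during a calm, then $\zeta=z$ and $\dot\zeta=0$, so (10) forces $\lambda\ge1$. This proves the claim. Averaging it over time and applying Lemma 1 gives the first inequality.

For the second inequality, note that $Z=S_N/N\ge R_N$ whenever $v=0$. Hence
$$
\beta e^{-\eta z}=\bar{\mathbb P}(R_N>z)\le J+\bar{\mathbb P}(Z>z).
$$
The process $Z$ does not decrease in a calm. Conditioning on the start of the current calm, and using causality, gives
$$
\mathbb P(Z(t)>z,\text{calm at }t)\ge\int_0^tpe^{-q(t-s)}\,\mathbb P(Z(s)>z,\text{windy at }s)\,ds .
$$
Averaging over $t$ yields $\bar{\mathbb P}(Z>z,\text{windy})\le q\pi(z)$. Thus $\bar{\mathbb P}(Z>z)\le\pi(z)$. ∎

### C. Cost of a small reserve

It remains to show that letting the reserve fall below $d$ is also expensive.

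*Proof of the lower bound in Theorem 2.* If $\theta<d$, then (9) gives $J\ge Be^{-\theta}=\Psi$. Otherwise put $z=\theta-d$.

Suppose that it is calm at time $t$ and that $Z(t)>z$. The total reserve is then less than $Nd$, so $S_k(t)>k\theta-Nd$ for every $k$. Given the past, the calm lasts until $t+d+1$ with probability $e^{-q(d+1)}\ge e^{-d-1}$. In that event,
$$
S_k(t+d+1)>k\theta\qquad\text{for all }k>\frac{Nd}{d+1}.
$$
For these $k$ we therefore have $\bar{\mathbb P}(S_k>k\theta\mid\text{calm})\ge e^{-d-1}\pi(z)$.

There are at most $Nd/(d+1)$ other indices, and each has $\beta_k=p/(1-k/W)\le p(d+1)$. Their contribution to $B$ is at most $pN\ln\Lambda\le pN\Lambda/e=B/e$. Lemma 3 and (9) now give
$$
J\ge\Big(1-\frac1e\Big)B\,e^{-d-1}\pi(z)=\frac{e-1}{e^2}\,pN\pi(z)\ge\frac{pN\pi(z)}5 .
$$
Since $pN\ge1$, Lemma 4 yields $\Psi\le J+pN\pi(z)\le6J$. ∎

## V. Evaluation of the coolest-first rule

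*Proof of Theorem 1.* (a) The coolest-first rule is the staggered threshold policy with every $a_k=\theta$. Lemma 2 gives $J_{\rm cf}=Be^{-\eta\theta}$. This is at most $N\beta e^{-\eta\theta}\le NJ^*$, by Lemma 4.

Now take any reactive policy, and suppose that $R_N(t)>2\theta$ at an interior point $t$ of a calm. Since $R_N$ rises at rate at most one, it has exceeded $\theta$ throughout an interval of length greater than $\theta$ ending at $t$. On that interval $v>0$, so every load below $\theta$ heats at rate one, and no load can cross $\theta$ downward. All loads have therefore reached $\theta$ before time $t$, and all are in violation at $t$.

Thus $\bar{\mathbb P}(S_k>k\theta\mid\text{calm})\ge e^{-2\eta\theta}$ for every $k$. Lemma 3 and (9) give $J\ge Be^{-2\eta\theta}$.

(b) If $\theta=0$, then (9) gives $J^*\ge B=J_{\rm cf}$. For $\theta>0$ we improve the rule by lending some of the wind of load 2 to load 1.

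Let $H$ be the set of windy times at which $x_1=\theta<x_2$. On $H$ the two loads receive powers $1$ and $W-1$, and $x_2$ falls at rate $W-2>0$. Off $H$, load 2 receives no power while it is in violation. The function
$$
b(t)=\min\Big\{\theta,\ \frac{(x_2(t)-\theta)^+}{W-2}\Big\}
$$
is therefore nondecreasing off $H$, and has derivative in $[-1,0]$ on $H$.

Let $u$ start at zero and remain constant off $H$. On $H$, let it rise at rate one until it meets $b$, and then follow $b$. Replace $(x_1,x_2)$ by $(x_1-u,\ x_2+u)$. The new powers on $H$ are $1+\dot u$ and $W-1-\dot u$, which are nonnegative and have the same sum as before.

Whenever $u>0$, we have $x_2>\theta$ and $x_1\ge\theta\ge u$. So the change causes no overcooling and no new violation. If a calm interrupts $H$ while $u>0$, load 1 remains inside the range for a positive additional time. This happens with positive probability in each regeneration cycle, so the cost strictly decreases.

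(c) Fix $p$ with $pN>N-\varepsilon$. Let $K\downarrow N$, so that $\eta\to0$, and take $\theta=\eta^{-1/2}$. By (a), every reactive policy costs at least $pNe^{-2\eta\theta}$, which tends to $pN$.

The thresholds $a_N=0$ and $a_1=\dots=a_{N-1}=\theta$ give
$$
J^*\le1+(N-1)e^{-\eta_{N-1}\theta}. \tag{11}
$$
Since $\eta_{N-1}\ge1/W$ stays bounded away from zero, the right side tends to $1$. ∎

*Proof of Corollary 1.* (a) If $N<1/p$, both quantities lie between $1$ and $1/p$. Otherwise Theorem 2 applies. For fixed $p$, the shift $d$ is bounded, $\beta$ is of order one, and $B$ is of order $N$. Also
$$
e^{\eta z}\ell(z)=\frac{pN}{e^{-\eta z}+q(1-e^{-\eta z})/\eta}
$$
is of order $N/\min\{1+z,1/\eta\}$, as one sees by separating $\eta z\le1$ from $\eta z>1$. Hence $\Psi$ is of order $Ne^{-\eta\theta}/\min\{N,1+\theta,1/\eta\}$, while $J_{\rm cf}$ is of order $Ne^{-\eta\theta}$.

(b) Lemma 4 gives $J^*\ge\ell(\theta)=(1-o(1))pN/(q\theta)$. In Section III-B we have $s\sim g\sim\theta/2$, while $\tau_N/\theta\to\infty$. So Case 1 applies, and (7) gives $F^*\le(4+o(1))pN/(q\theta)$. Finally, $\eta\to0$ implies $N/W\to q$, and hence
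$$
\frac{J_{\rm cf}}N=e^{-\eta\theta}\frac BN\to\int_0^1\frac{p\,dx}{1-qx}=\frac pq\ln\frac1p .\qquad∎
$$

## VI. Extensions

### A. Extension under insufficient mean wind

Suppose $1<K\le N$, and let $n$ be the largest integer strictly below $K$. Write $J_m^*$ for the optimal cost of $m$ loads with the same wind and comfort range.

**Lemma 5.** *We have $J_N^*=N-n+J_n^*$. Every reactive policy costs at least $N-n+\sum_{k\le n}\beta_k$, whatever the value of $\theta$.*

*Proof.* For $k>n$, the process driving $R_k$ has nonnegative mean drift, so $R_k(t)\to\infty$ in probability. Hence the $k$-th coolest load is in violation for a fraction one of the time.

At almost every time, the derivative of each ordered temperature is that of the load holding that rank. The $n$ lowest temperatures therefore form an admissible trajectory for $n$ loads. This proves $J_N^*\ge N-n+J_n^*$. Equality follows by never cooling $N-n$ of the loads.

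For a reactive policy, $\bar{\mathbb P}(R_N>2\theta)=1$. As in Theorem 1(a), all loads are then in violation during a fraction one of the calm time. Apply Lemma 3 for each $k\le n$. ∎

If $pn\ge1$, Theorem 2 therefore determines the excess over the unavoidable cost $N-n$, up to an absolute constant.

The lemma also gives a counterexample that can be checked by hand. Take $N=2$, $W=3$ and $p=1/2$, so that $n=1$ and $\beta_1=3/4$. For a single load, Lemma 2 attains the bound (9). The optimal cost is thus exactly $1+\frac34e^{-\theta/4}$, whereas every reactive policy costs at least $\frac74$.

### B. Extension under temperature-dependent heating

Theorem 1 of [1] is stated for linear dynamics. Our Theorem 1(c) remains true for $\dot x_i=1-\alpha x_i-P_i$, provided $\alpha>0$ is chosen small enough after the other parameters.

To see this, let $R^\alpha$ solve $\dot R=1-\alpha R-W(t)/N$ with reflection at zero. It is a lower bound for the mean temperature. Its value at time $t$ is at least that of the solution started from zero at time $t-L$, and that solution is within $\alpha L^2$ of its counterpart for $\alpha=0$. Letting $\alpha\to0$ and then $L\to\infty$ gives
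$$
\liminf_{\alpha\to0}\bar{\mathbb P}(R^\alpha>3\theta,\text{calm})\ge pe^{-3\eta\theta}.
$$

If $\alpha\theta\le1/2$, an unpowered load at or below $\theta$ heats at rate at least $1/2$. The argument of Theorem 1(a) then shows that, under any reactive policy, all $N$ loads are in violation when $R^\alpha>3\theta$ during a calm.

On the other hand, (11) still holds, by ignoring one load and sharing the wind equally among the rest. The choice of parameters in Theorem 1(c) therefore again gives a ratio arbitrarily close to $N$.

## VII. Conclusion

We have considered the allocation of two-state Markov wind among identical thermal loads under the contract violation criterion. The coolest-first rule can lose a factor approaching $N$, because it builds no reserve while any load remains too hot. For constant heating without overcooling, staggered thresholds remove this loss up to an absolute constant whenever $N<K$ and $pN\ge1$. Under the same conditions, no causal policy can improve on them by more than a constant factor.

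Several questions remain open. The exact constant in Corollary 1(b) is known only to lie between $1$ and $4$. We have not proved an analogue of Theorem 2 for temperature-dependent heating, or an absolute constant when $pN<1$. Finally, the CVP criterion limits neither the temperature of a shed load nor the power of an individual load, and it would be useful to know how the optimal cost changes under such limits.
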